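\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\Adj}{\mathit{Adj}}
\newcommand{\pu}{\mathsf p}
\newcommand{\mi}{\mathsf m}

\title{How Many Strategies Does Functional Dependence Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Harjes and Naumov axiomatized functional dependence in pure Nash equilibria of finite games over a dependency graph. For every graph, we determine how many strategies per player are needed for their system to be complete, up to a factor polynomial in the number $n$ of players. We do this both for pure and for mixed equilibria. On a path the answers are $\rho^n$ and $\rho^{n/4}$, where $\rho$ is the golden ratio. On a complete graph, pure equilibria need about $2^n$ strategies, while a constant number suffices for mixed equilibria.
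\end{abstract}

\section{Introduction}

\noindent{\bf Small Games.}
Let $a\rhd b$ mean that any two Nash equilibria that agree on the strategy of player $a$ also agree on that of player $b$. Consider the formula
\begin{equation}\label{eq:intro}
a\rhd b\;\rightarrow\;(b\rhd a\;\vee\;\varnothing\rhd b).
\end{equation}
It holds for the pure equilibria of every game in which $a$ has two strategies, because a function on a two-element set is either injective or constant. With three strategies it can fail. Thus small games obey laws that large games do not.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c}
 & $b_1$ & $b_2$\\ \hline
$a_1$ & 0,1 & 0,0\\
$a_2$ & 0,0 & 1,1
\end{tabular}
\caption{A game whose mixed equilibria refute formula (\ref{eq:intro}).}\label{tab:game}
\end{table}

For mixed equilibria, two strategies are already enough to refute (\ref{eq:intro}). In an equilibrium of the game in Table~\ref{tab:game}, either the players choose $(a_2,b_2)$, or $b$ chooses $b_1$ and $a$ gives $a_2$ probability at most $1/2$. The mixed strategy of $a$ determines that of $b$, by a function that is neither injective nor constant.

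Harjes and Naumov~\cite{hn-short,hn} studied the relation $\rhd$ in games over a dependency graph~\cite{kls}, where the pay-off of a player is affected only by himself and his neighbors. They proved that Armstrong's axioms~\cite{armstrong} and one further axiom, Contiguity, are complete for pure equilibria, and they stressed that finite games suffice for this. The number of strategies in their countermodels is doubly exponential in the number $n$ of players. We ask how far it can be lowered before new laws such as (\ref{eq:intro}) appear.

\medskip
\noindent{\bf Clusters.}
Call a nonempty set of vertices a \emph{cluster} if one can travel between any two of its members, stopping only at members, in jumps of at most two edges. Let $\kappa(U)$ be the number of clusters contained in a set $U$, and let $\delta(U)$ be the largest number of neighbors that a vertex of the graph has in $U$. For a graph with vertex set $V$, we show that the number of strategies needed for completeness is, up to factors polynomial in $n$,
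\[
\kappa(V)\quad\text{for pure equilibria,}\qquad\qquad
\max_{U\subseteq V}\kappa(U)^{1/(\delta(U)+2)}\quad\text{for mixed equilibria.}
\]
Table~\ref{tab:results} lists some cases. Throughout, $\rho=(1+\sqrt5)/2$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
graph & pure & mixed\\ \hline
path & $\rho^n$ & $\rho^{n/4}$\\
connected $\Delta$-regular & $2^{(1-O(1/\Delta))n}$ & $2^{(1-O(1/\Delta))n/\Delta}$\\
complete & $2^n$ & at most a constant
\end{tabular}
\caption{Strategies needed for completeness. Polynomial factors are omitted from the exponential entries.}\label{tab:results}
\end{table}

The mixed case is our main result. Its exponent can be explained as follows. Suppose that every player has $q$ strategies and that only the players in $U$ vary between equilibria. Then a pay-off function has at most $q^{\delta(U)+1}$ relevant entries. The entries are real numbers, so this alone does not limit the information in them. We show that, up to polynomial factors, functional dependencies can reveal $q$ bits per entry and no more. The precision of pay-offs really matters here. On a path, if pay-offs are integers of $b$ bits, for $b$ a sufficiently large polynomial in $n$, then the answer changes from $\rho^{n/4}$ to $\rho^{n/3}$.

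The closest earlier bounds concern Armstrong relations in database theory. Demetrovics and Gyepesi~\cite{dg} and Beeri, Dowd, Fagin, and Statman~\cite{bdfs} showed that a table with prescribed functional dependencies may need exponentially many rows, and the latter paper also bounds the number of distinct entries. This is essentially the pure case on a complete graph. We borrow from this work the idea of counting subfamilies of an antichain, and our pure bounds are a short extension of it. Such bounds do not apply to mixed equilibria, where two strategies already give a player a continuum of values.

Datta~\cite{datta}, Levy~\cite{levy}, and Vigeral and Viossat~\cite{vv} proved universality theorems for sets of mixed equilibria. These hold up to isomorphism or after adding players. In our problem the players and the graph are given, and every auxiliary value is part of somebody's strategy, where it can destroy a dependency. We use three known devices: arithmetic gadgets~\cite{dgp,vv}, the simulation of many variables by one player~\cite{dgp,cdt}, and the extraction of bits from a real parameter, familiar from lower bounds on VC dimension~\cite{gj,ks,bmm}. The work lies in making them exact and in controlling whose strategies they change. Our mixed lower bound follows the approach of Goldberg and Jerrum~\cite{gj} to classes with real parameters, combined with the critical point method~\cite{bpr}.

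\section{Syntax and Semantics}

Fix a simple undirected graph $\Gamma=(V,E)$ with $n\ge2$ vertices. We write $\Adj(v)$ for the set of neighbors of $v$ and put $\Adj^+(v)=\Adj(v)\cup\{v\}$. Logarithms are binary, and all implied constants are absolute.

As in~\cite{hn}, formulas are built by implication from $\bot$ and the atoms $A\rhd B$, where $A,B\subseteq V$. A \emph{game over $\Gamma$} gives each $v\in V$ a finite nonempty set $S_v$ of strategies and a real pay-off determined by the strategies of $\Adj^+(v)$. Its \emph{size} is $\max_v|S_v|$.

\begin{definition}
A \emph{difference set} of a game $G$ is a set $\{v\mid s_v\ne t_v\}$, where $\mathbf s$ and $\mathbf t$ are Nash equilibria of $G$. We write $G\vDash A\rhd B$ if every difference set disjoint from $A$ is disjoint from $B$. The connectives are classical.
\end{definition}

This definition has two readings. The \emph{pure semantics}, which is that of~\cite{hn}, uses pure equilibria. The \emph{mixed semantics} uses all mixed equilibria, and compares $s_v$ and $t_v$ as probability distributions.

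\begin{definition}
Two distinct vertices are \emph{close} if they are adjacent or have a common neighbor. A \emph{cluster} is a nonempty set of vertices that is connected under closeness. For nonempty $U\subseteq V$, let $\kappa(U)$ be the number of clusters contained in $U$, and let
\[
\delta(U)=\max_{v\in V}|\Adj(v)\cap U|,\qquad
\mu(\Gamma)=\max_{\varnothing\ne U\subseteq V}\kappa(U)^{1/(\delta(U)+2)}.
\]
\end{definition}

The maximal clusters contained in a set partition it. We call them its \emph{blocks}.

\begin{lemma}\label{lem:small}
If $\delta(U)\le1$, then every block of $U$ has at most two vertices, and $\kappa(U)\le 2n$.
\end{lemma}
\begin{proof}
No two members of $U$ have a common neighbor, and each is adjacent to at most one other member.
\end{proof}

\begin{definition}
A \emph{family} is a set of clusters. For a family $\F$, we write $\F\vDash A\rhd B$ if every member of $\F$ disjoint from $A$ is disjoint from $B$, and we extend $\vDash$ to all formulas classically. A game \emph{realizes} $\F$, in a given semantics, if it satisfies the same formulas as $\F$.
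\end{definition}

The following sufficient condition for a game to realize $\F$ is immediate:
\begin{equation}\label{eq:crit}
\parbox{0.8\textwidth}{every member of $\F$ is a difference set, and every difference set is a union, possibly empty, of members of $\F$.}
\end{equation}

\section{Axioms}

Let $\mathcal B(U)$ consist of the members of $U$ that have a neighbor outside $U$. With commas standing for unions, the system of Harjes and Naumov adds four schemes to classical propositional logic:
\begin{enumerate}
\item Reflexivity: $A\rhd B$ for $B\subseteq A$.
\item Augmentation: $A\rhd B\rightarrow A,C\rhd B,C$.
\item Transitivity: $A\rhd B\rightarrow(B\rhd C\rightarrow A\rhd C)$.
\item Contiguity: $A,B\rhd C\rightarrow\mathcal B(U),\mathcal B(W),B\rhd C$ for $V=U\sqcup W$, $A\subseteq U$, and $C\subseteq W$.
\end{enumerate}
We use their completeness theorem~\cite[Theorem~1]{hn}: every unprovable formula is false, in the pure semantics, in some game over $\Gamma$.

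\begin{definition}
The system is \emph{complete} for a class of games if every unprovable formula is false in some game of the class. Let $\pu(\Gamma)$ and $\mi(\Gamma)$ be the least $q$ such that it is complete for games over $\Gamma$ of size at most $q$, in the pure and in the mixed semantics respectively. Define $\mi_b(\Gamma)$ like $\mi(\Gamma)$, but allow only integer pay-offs of absolute value at most $2^b$.
\end{definition}

In the following theorems, $c$ and $C$ are positive absolute constants.

\begin{theorem}\label{thm:pure}
For every graph $\Gamma$ with $n\ge2$ vertices,
$\kappa(V)/n^4\le\pu(\Gamma)\le\kappa(V)+3$.
\end{theorem}

\begin{theorem}\label{thm:mixed}
For every graph $\Gamma$ with $n\ge2$ vertices,
\[
c\,\mu(\Gamma)/n\;\le\;\mi(\Gamma)\;\le\;C\,(n^2\mu(\Gamma)+n^3).
\]
If $\Gamma$ is a complete graph, then $\mi(\Gamma)\le C$.
\end{theorem}

\begin{theorem}\label{thm:bits}
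Let $\Gamma$ be the path with $n\ge3$ vertices, let $b\ge Cn^2$, and let $\lambda=\max\{\rho^{n/4},(\rho^n/b)^{1/3}\}$. Then
$c\lambda/n\le\mi_b(\Gamma)\le Cn^2\lambda$.
\end{theorem}

The upper bounds are proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}.

\section{Examples}

Before the proofs, we compute the entries of Table~\ref{tab:results}. In a complete graph every nonempty set is a cluster, so $\kappa(V)=2^n-1$.

\begin{proposition}\label{prop:path}
For the path with $n\ge3$ vertices, $\kappa(V)=\Theta(\rho^n)$ and $\mu(\Gamma)=\Theta(\rho^{n/4})$.
\end{proposition}
\begin{proof}
Let $a_i$ count the clusters whose last vertex is the $i$-th one. Then $a_1=1$, $a_2=2$, and $a_i=1+a_{i-1}+a_{i-2}$. So the numbers $a_i+1$ are consecutive Fibonacci numbers, which gives the first claim. The second follows from $\delta(V)=2$ and Lemma~\ref{lem:small}.
\end{proof}

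\begin{proposition}
If $\Gamma$ is connected, then $\kappa(V)\ge2^{n/2}$.
\end{proposition}
\begin{proof}
Properly color a spanning tree with two colors. Every superset of the smaller color class is a cluster.
\end{proof}

\begin{proposition}
If $\Gamma$ is connected and $\Delta$-regular, then
\[
\log\kappa(V)\ge\frac{\Delta-1}{\Delta+1}\,n
\qquad\text{and}\qquad
\frac{\Delta-1}{\Delta+1}\cdot\frac n{\Delta+2}\le\log\mu(\Gamma)\le\frac n{\Delta+2}.
\]
\end{proposition}
\begin{proof}
Grow a set $S$ from one vertex by adding, for as long as possible, a vertex at distance exactly three from the current set. The sets $\Adj^+(v)$ for $v\in S$ are disjoint, so $|S|\le n/(\Delta+1)$. For each step, add an interior vertex of the corresponding path of length three. The result is a cluster with at most $2n/(\Delta+1)$ vertices. Every vertex is within distance two of $S$, so all supersets of this cluster are clusters. This proves both lower bounds.

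For any nonempty $U$, double counting gives $\Delta|U|\le n\,\delta(U)$. Since $\delta(U)\le\Delta$, it follows that $|U|/(\delta(U)+2)\le n/(\Delta+2)$. Finally, $\kappa(U)\le2^{|U|}$.
\end{proof}

Thus the pure semantics needs exponentially many strategies on every connected graph. On connected regular graphs, polynomially many suffice for the mixed semantics exactly when $\Delta=\Omega(n/\log n)$.

\section{Soundness}

The next two lemmas show that the system is sound in both semantics. The first uses the splicing argument by which Contiguity is justified in~\cite{hn-short}.

\begin{lemma}\label{lem:splice}
In either semantics, every game over $\Gamma$ realizes some family.
\end{lemma}
\begin{proof}
Let $D$ be the difference set of equilibria $\mathbf s$ and $\mathbf t$, and let $K$ be a block of $D$. Let $\mathbf e$ agree with $\mathbf t$ on $K$ and with $\mathbf s$ elsewhere. Any two members of a set $\Adj^+(v)$ are close, so this set meets at most one block of $D$. Hence on $\Adj^+(v)$ the profile $\mathbf e$ coincides with $\mathbf s$ or with $\mathbf t$, and $v$ has no profitable deviation. So $\mathbf e$ is an equilibrium, and $K$ is a difference set. Therefore, the clusters that are difference sets form a family satisfying (\ref{eq:crit}).
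\end{proof}

\begin{lemma}\label{lem:sound}
Every provable formula is true in every family.
\end{lemma}
\begin{proof}
The first three schemes follow directly from the definition. For Contiguity, assume $\F\vDash A,B\rhd C$, and let $K\in\F$ be disjoint from $\mathcal B(U)\cup\mathcal B(W)\cup B$. If $u\in U$ and $w\in W$ are close, then $u\in\mathcal B(U)$ or $w\in\mathcal B(W)$. Hence $K\subseteq U$ or $K\subseteq W$. In the first case $K$ misses $C$ because $C\subseteq W$. In the second it misses $A\cup B$, and so it misses $C$ by the assumption.
\end{proof}

\section{Completeness}\label{sec:upper}

\begin{lemma}\label{lem:reduce}
In either semantics, the system is complete for a class of games over $\Gamma$ if and only if every family is realized by a game of the class.
\end{lemma}
\begin{proof}
By the theorem of Harjes and Naumov and Lemma~\ref{lem:splice}, an unprovable formula is false in some family. It is then false in any game that realizes this family. Conversely, given $\F$, let $\psi$ be the conjunction of all atoms and negated atoms true in $\F$. By Lemma~\ref{lem:sound}, $\neg\psi$ is unprovable. Any game in which $\neg\psi$ is false realizes $\F$.
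\end{proof}

\subsection{Pure Equilibria}

The next lemma gives the upper bound of Theorem~\ref{thm:pure}. The use of matching pennies to remove unwanted profiles is taken from~\cite{hn}.

\begin{lemma}\label{lem:pure}
Every family $\F$ is realized in the pure semantics by a game of size at most $|\F|+3$.
\end{lemma}
\begin{proof}
Player $v$ chooses either a \emph{coin}, heads or tails, or a \emph{label}, which is $\varnothing$ or a member of $\F$ containing $v$. He is \emph{content} if all players in $\Adj^+(v)$ choose labels, and any $u,w\in\Adj^+(v)$ such that $w$ belongs to the label of $u$ have the same label. A label pays $2$ if the player is content and $-1$ otherwise. A coin pays $0$, with one exception. In each connected component of $\Gamma$ that has an edge we fix one edge, and if both its ends choose coins, they play matching pennies for pay-offs $0$ and $1$.

If a player chooses a coin in an equilibrium, then so do his neighbors, and hence his whole component. This is impossible, since matching pennies has no pure equilibrium and an isolated player prefers a label. It follows that the equilibria are exactly the profiles in which everybody is content. In such a profile, a label $K\in\F$ is chosen by all members of $K$ or by none, because $K$ is a cluster.

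If two equilibria differ at $v$, then in one of them $v$ has a label $K\in\F$, and in the other nobody has this label. So they differ on all of $K$. Also, for $K\in\F\cup\{\varnothing\}$, the profile with label $K$ on $K$ and $\varnothing$ elsewhere is an equilibrium. Thus (\ref{eq:crit}) holds.
\end{proof}

\subsection{Registers}

We describe mixed equilibria through an intermediate model in which a player controls many real variables.

\begin{definition}
A \emph{register system} is a finite set of variables, called registers. Each register $x$ has an \emph{owner} in $V$, a \emph{supervisor} adjacent to the owner, a range $[\alpha_x,\beta_x]$ with integer ends $-9\le\alpha_x<\beta_x\le9$, and a \emph{gain} $g_x$. The gain is a polynomial in the registers, with rational coefficients, that is visible to the owner. Here a polynomial is \emph{visible} to $v$ if each of its monomials involves only registers owned by neighbors of $v$, with at most one factor from each neighbor.

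A \emph{solution} gives each register a value in its range so that $x=\beta_x$ whenever $g_x>0$, and $x=\alpha_x$ whenever $g_x<0$. The \emph{view} of $v$ in a solution lists the values of the registers that $v$ owns and the numbers $g_x^+=\max(g_x,0)$ for the registers $x$ that $v$ supervises.
\end{definition}

A \emph{height} of the system is a positive integer $H$ that is a common denominator of all coefficients and bounds the sum of the absolute values of the coefficients of each gain.

\begin{lemma}\label{lem:sim}
For every register system there is a game over $\Gamma$ whose mixed equilibria correspond bijectively to the solutions, with these properties.
\begin{enumerate}
\item Two equilibria agree at $v$ if and only if their solutions give $v$ the same view.
\item A player who owns or supervises $k$ registers has at most $2k+1$ strategies. One of them, called \emph{idle}, has positive probability in every equilibrium.
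\item If the system has height $H$ and at most $N\ge1$ registers, the pay-offs are integers of absolute value at most $16nN^2H^2(45N)^n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\tau=1/(2N)$, $M=H(45N)^n$, and $\varepsilon=\tau^2/(2nM)$. Besides idle, the owner of $x$ has strategies $x^0$ and $x^1$, and its supervisor has a strategy $x^*$. Given a mixed profile $p$, define
\[
a_x=p(x^0)+p(x^1),\qquad a_x^*=p(x^*),\qquad x=\alpha_x+(\beta_x-\alpha_x)\,p(x^1)/\tau.
\]
In every profile $|x|\le45N$, so $|g_x|\le M$. We prescribe the following expected pay-offs of pure strategies:
\[
\text{idle}:\ 0,\qquad x^0:\ \tau-a_x^*,\qquad x^1:\ \tau-a_x^*+\varepsilon g_x,\qquad x^*:\ a_x-\tau.
\]
Each expression depends only on the mixed strategies of the player's neighbors and is affine in each of them. Hence its values at pure profiles define a game over $\Gamma$ with these expected pay-offs. Those values are multiples of $\varepsilon/H$ of absolute value at most $2$. Rescaling them, which does not affect equilibria, gives item~3.

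Consider an equilibrium, and let $\pi_v$ be the pay-off of $v$. Let $\pi'_v\le\pi_v$ be his pay-off from the deviation that puts probability $\tau$ on each of his strategies $x^0$ and $x^*$, and the rest, at least $1/2$, on idle. Then
\[
\pi_v-\pi'_v=\sum_{v\text{ owns }x}\big((a_x-\tau)(\tau-a_x^*)+\varepsilon p(x^1)g_x\big)
+\sum_{v\text{ supervises }x}(a_x^*-\tau)(a_x-\tau).
\]
In the sum over all $v$, the terms without $\varepsilon$ cancel. Hence $\pi_v-\pi'_v\le\varepsilon nM=\tau^2/2$ for every $v$. Each strategy used in the deviation has probability at least $\tau$ there, so its pay-off lies in $[\pi_v-\tau/2,\pi_v]$. One of these pay-offs is $0$. Therefore, $|a_x-\tau|\le\tau/2$ and $|a_x^*-\tau|\le\tau/2$ for all $x$.

It follows that idle has probability at least $1/4$, and so $\pi_v=0$. Since $a_x^*>0$ and $a_x>0$, both $x^*$ and the better of $x^0,x^1$ pay $0$. That is,
\begin{equation}\label{eq:mass}
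a_x=\tau,\qquad a_x^*=\tau+\varepsilon g_x^+.
\end{equation}
Thus $x$ lies in its range. If $g_x>0$, then $x^0$ is unused, and if $g_x<0$, then $x^1$ is unused. So we have a solution.

Conversely, a solution determines a unique mixed profile satisfying (\ref{eq:mass}), since $\varepsilon g_x^+\le\tau/2$. In it every strategy pays at most $0$ and every used strategy pays $0$, so it is an equilibrium. Item~1 follows from (\ref{eq:mass}) and the definition of $x$.
\end{proof}

\subsection{Gadgets}

We build systems in steps. A \emph{gadget} adds $O(1)$ registers and leaves the old gains unchanged, so each new solution extends an old one. The \emph{new view} of a player is the part of his view that comes from the added registers. A player \emph{holds} a quantity if, in all solutions, it equals a fixed affine function of the registers he owns. Inside a gain, the quantity stands for this affine function. A \emph{bit} is a quantity with values in $\{0,1\}$.

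\begin{lemma}[evaluation]\label{lem:eval}
Let $v$ be adjacent to $h$, and let $f$ be visible to $h$, with $|f|<9$ in all solutions. There is a gadget under which every solution extends uniquely and $v$ holds $f$. The new view of $v$ is a function of the value of $f$, and all other new views are constant.
\end{lemma}
\begin{proof}
Give $v$ a register $x\in[-9,9]$ with gain $e$. Give $h$ the register $e\in[-1,1]$ with gain $f-x$. Each player supervises the other's register. If $f>x$, then $e=1$, and so $x=9>f$, a contradiction. The case $f<x$ is symmetric. Hence $x=f$. This value is interior to the range of $x$, so $e=0$. These values make both gains zero.
\end{proof}

We say that $v$ \emph{evaluates $f$ through $h$}.

\begin{lemma}[root]\label{lem:root}
Let $u\ne v$ have a common neighbor $h$, and let $v$ hold the coefficients of $F(X)=f_0+f_1X+f_2X^2+f_3X^3$. Let $-2\le\alpha<\beta\le2$ be integers with $F(\alpha)<0<F(\beta)$ in all solutions. There is a gadget under which the extensions of a solution correspond bijectively to the roots $x\in[\alpha,\beta]$ of $F$. Both $u$ and $v$ hold $x$, their new views are functions of $x$, and all other new views are constant.
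\end{lemma}
\begin{proof}
Give $u$ a register $x\in[\alpha,\beta]$ and give $h$ a register $e\in[-1,1]$, each supervised by the other player. Through $h$, let $v$ evaluate $x'=x$, and let $u$ evaluate $x_2=xx'$ and $x_3=x_2x'$. The proof of Lemma~\ref{lem:eval} applies for every value of $x$ in its range, so $x_2=x^2$ and $x_3=x^3$. Let $x$ have gain $e$, and let $e$ have gain $-(f_0+f_1x+f_2x_2+f_3x_3)$, which is visible to $h$.

If $F(x)<0$, then $e=1$ and $x=\beta$, contrary to $F(\beta)>0$. The case $F(x)>0$ is symmetric. So $x$ is a root. It is then interior to its range, and $e=0$. Conversely, for any root these values make all new gains zero.
\end{proof}

\begin{lemma}[transfer]\label{lem:transfer}
Let $u$ and $v$ be close. Suppose that $u$ holds a bit $x$ and that both hold a bit $y$. There is a gadget under which every solution extends uniquely and $v$ holds $xy$. The new views of $u$ and $v$ are functions of $xy$, and all other new views are constant.
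\end{lemma}
\begin{proof}
If there is a common neighbor, $v$ evaluates $xy$ through it, with $x$ taken from $u$ and $y$ from $v$. Otherwise $u$ and $v$ are adjacent. Give $v$ a register with range $[0,1]$, supervisor $u$, and gain $2x+2y-3$, with both bits taken from $u$. Both its value and the positive part of its gain equal $xy$.
\end{proof}

\begin{lemma}[switch]\label{lem:switch}
Let $u$ and $v$ be close, and let $v$ hold a bit $y$. There is a gadget under which the extensions of a solution correspond bijectively to the values $z\in\{0,y\}$. Both $u$ and $v$ hold $z$, their new views are functions of $z$, and all other new views are constant.
\end{lemma}
\begin{proof}
If there is a common neighbor, apply Lemma~\ref{lem:root} to $X\big((1-X)^2+1-y\big)$ on $[-1,2]$. Otherwise give $u$ a register $z\in[0,1]$ with gain $z'+y-2$, and give $v$ the register $z'\in[0,1]$ with gain $z-1$. Each supervises the other's register. Neither gain can be positive. If $z>0$, then $z'=y=1$, and if $z'>0$, then $z=1$. So the extensions are $z=z'=0$ and, when $y=1$, also $z=z'=1$.
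\end{proof}

Let a member of a cluster $W$ hold a bit. Using Lemma~\ref{lem:transfer} with $y=1$ along a tree of close pairs, we can make all members of $W$ hold it. We call this a \emph{broadcast}. It uses $O(|W|)$ registers, and the new views outside $W$ are constant.

\subsection{Mixed Equilibria}

The next lemma stores a table of up to $q^{\delta+2}$ bits in $O(q)$ gains. We write $[P]$ for the bit that is $1$ when the statement $P$ is true.

\begin{lemma}[table]\label{lem:table}
Let $W$ be a cluster with $\delta=\delta(W)\ge2$, let $q\ge r\ge2$ be powers of two, and let
\[
I=\{0,\dots,q-1\}^{\delta+1}\times\{0,\dots,r-1\}.
\]
Suppose that every member of $W$ holds the binary digits of an index $\iota\in I$. Given $k$ functions $T\colon I\to\{0,1\}$, one can add $O(\delta q+k(q+|W|))$ registers so that every solution extends uniquely, every member of $W$ holds all $k$ bits $T(\iota)$, and the new views outside $W$ are constant.
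\end{lemma}
\begin{proof}
Let $h$ have distinct neighbors $s_1,\dots,s_\delta\in W$. All evaluations and roots below go through $h$. Write $\iota=(\mathbf i,j,l)$, where $\mathbf i=(i_1,\dots,i_\delta)$.

First we make $s_t$ hold the $q$ bits $[i_t=a]$. Suppose he holds the bit $e$ saying that the binary expansion of $i_t$ begins with a given prefix. For the empty prefix, $e=1$. He evaluates $ed$, where $d$ is the next digit, taken from some $s_{t'}\ne s_t$. Now he holds the bits $ed$ and $e-ed$ for the two longer prefixes. In total this takes $q-1$ evaluations. In the same way, $s_2$ obtains all bits $[j=a]$ and $[l=a]$. These $O(\delta q)$ registers serve all $k$ functions.

Fix one function $T$. For each pair $(\mathbf i,j)$ define
\[
y_r=0,\qquad y_a=\big(2T(\mathbf i,j,a)-1\big)\,\frac{2+y_{a+1}}3\quad(0\le a<r),\qquad Y(\mathbf i,j)=y_0.
\]
By downward induction, for $a<r$ we have
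\begin{equation}\label{eq:digits}
\tfrac13\le|y_a|\le1,\qquad \operatorname{sgn}y_a=2T(\mathbf i,j,a)-1,\qquad y_{a+1}=3|y_a|-2.
\end{equation}
For each of the $q$ values of $j'$, player $s_1$ evaluates
\begin{equation}\label{eq:table}
Y(\mathbf i,j')=\sum_{a_1,\dots,a_\delta}Y(a_1,\dots,a_\delta,j')\prod_{t=1}^\delta[i_t=a_t].
\end{equation}
The right side has constant coefficients and one factor from each $s_t$, so it is visible to $h$. Next he evaluates $y_0=\sum_{j'}Y(\mathbf i,j')\,[j=j']$, with the second factors taken from $s_2$.

Suppose that $s_1$ holds $y_a$, where $a<r$. Player $s_2$ evaluates $y_a$, and then $y_a^2$ as the product of the two copies. Lemma~\ref{lem:root} for $X^2-y_a^2$ on $[0,2]$ makes both players hold $|y_a|$. The same lemma for $|y_a|X-y_a$ on $[-2,2]$ makes both hold $\operatorname{sgn}y_a$. By (\ref{eq:digits}), in both cases the sign conditions hold and the root is unique. Also by (\ref{eq:digits}), $s_1$ now holds $y_{a+1}$.

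After $r$ rounds, $s_1$ evaluates
\[
T(\iota)=\sum_{a<r}\frac{1+\operatorname{sgn}y_a}2\,[l=a],
\]
with the second factors taken from $s_2$, and broadcasts it. The function $T$ has cost $O(q+r+|W|)$ registers. In every gadget used, only members of $W$ have nonconstant new views.
\end{proof}

A small cluster $K\in\F$ may not contain enough neighbors of any one vertex to use a large table. We therefore let a larger set, which is a union of members of $\F$, select $K$. Once it is selected, the members of $K$ share one additional free bit.

\begin{lemma}\label{lem:main}
Let $q\ge r\ge2$ be powers of two such that $q^{\delta(U)+1}r\ge\kappa(U)$ whenever $\delta(U)\ge2$. Then every family $\F$ is realized in the mixed semantics by a game of size $O(n^2q+n^3)$ with integer pay-offs of absolute value $2^{O(r+n\log(nq))}$.
\end{lemma}
\begin{proof}
Let $\F'$ consist of the members of $\F$ with at least two vertices. Let $W$ be a block of $\bigcup\F'$, and let $\F_W$ consist of the members of $\F'$ contained in $W$. Every member of $\F'$ lies in one block, so $W=\bigcup\F_W$. We construct a register system with the following property:
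\begin{equation}\label{eq:goal}
\parbox{0.8\textwidth}{the sets of players on which the views of two solutions differ are exactly $\varnothing$, $W$, and the members of $\F_W$.}
\end{equation}
If $|W|=2$, one switch with $y=1$ does this. Otherwise $\delta(W)\ge2$ by Lemma~\ref{lem:small}. Take $I$ as in Lemma~\ref{lem:table}. Since $|I|\ge\kappa(W)$, there is a surjection $\iota\mapsto K_\iota$ from $I$ onto $\F_W$. Put $L=2|W|$. For each $\iota$, choose a sequence $v_0(\iota),\dots,v_L(\iota)$ of members of $K_\iota$ that contains all of them and in which consecutive terms are close. Such a sequence is obtained by walking around a spanning tree of close pairs.

\emph{Selecting a cluster.} Create each binary digit of $\iota$ by a switch with $y=1$ on a close pair in $W$, and broadcast it. By Lemma~\ref{lem:table}, make all members of $W$ hold the $O(|W|^2)$ bits
\[
[v_0(\iota)=u\text{ and }v_1(\iota)=v],\qquad [v_t(\iota)=v]\qquad(u,v\in W,\ t\le L).
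\]
At this point there is exactly one solution for each $\iota\in I$.

\emph{Sharing a bit.} For each ordered close pair $(u,v)$ in $W$, add a switch with $y=[v_0(\iota)=u\text{ and }v_1(\iota)=v]$. For a given $\iota$, exactly one of these switches is free, and the others output $0$. Thus solutions correspond to pairs $(\iota,z)$ with $z\in\{0,1\}$. By summing outputs over $u$, each $v\in W$ holds $z\,[v_1(\iota)=v]$. Now, for $t=2,\dots,L$ and each ordered close pair $(u,v)$ in $W$, add a transfer with
\[
x=z\,[v_{t-1}(\iota)=u],\qquad y=[v_t(\iota)=v].
\]
By summing outputs over $u$, each $v\in W$ holds $z\,[v_t(\iota)=v]$, as the next round requires.

We check (\ref{eq:goal}). All views outside $W$ are constant. Solutions with different $\iota$ differ at every member of $W$, because each member holds the digits of $\iota$. Now compare $(\iota,0)$ with $(\iota,1)$. They differ at every member of $K_\iota$, because the sequence visits all of them. They agree on the registers added while selecting the cluster. A later gadget on a pair $(u,v)$ has output $0$ in both solutions unless $u,v\in K_\iota$, and in any case it can change only the views of $u$ and $v$. So the two solutions differ exactly on $K_\iota$.

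Since $\delta(W)\le|W|$, we have used $O(|W|^2q+|W|^3)$ registers. Take the disjoint union of these systems over all blocks $W$. It has $O(n^2q+n^3)$ registers, and its solutions are arbitrary combinations of solutions of the parts. All coefficients are multiples of $1/(2\cdot3^r)$. Each bit $[i_t=a]$ is a signed sum of at most $1+\log q$ terms, so the absolute values of the coefficients in (\ref{eq:table}) sum to at most $(q(1+\log q))^n$. In the gains that do not use (\ref{eq:table}), this sum is $(nq)^{O(1)}$. Thus the system has height $3^r(nq)^{O(n)}$. Lemma~\ref{lem:sim} gives a game with the stated bounds, and by (\ref{eq:goal}) it satisfies (\ref{eq:crit}) for $\F'$.

Finally, for each singleton $\{v\}\in\F$, give $v$ a duplicate of the strategy idle. The new equilibria are the old ones, with the positive probability of idle split arbitrarily between the two copies. So (\ref{eq:crit}) holds for $\F$.
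\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:mixed} and~\ref{thm:bits}]
For the general bound of Theorem~\ref{thm:mixed}, let $q=r$ be the least power of two that is at least $\max\{2,\mu(\Gamma)\}$, and apply Lemmas~\ref{lem:reduce} and~\ref{lem:main}.

For Theorem~\ref{thm:bits}, write $\kappa=\kappa(V)$, and let $C_0$ be the constant in the exponent in Lemma~\ref{lem:main}. Let $r$ be the largest power of two not exceeding $\min\{2\kappa^{1/4},b/(2C_0)\}$. Let $q$ be the least power of two with $q\ge r$ and $q^3r\ge\kappa$. By Proposition~\ref{prop:path}, $q=O(\lambda)$, so $n\log(nq)=O(n^2)$. If $C$ is large enough, then $r\ge2$ and $C_0(r+n\log(nq))\le b$. The size is $O(n^2\lambda+n^3)=O(n^2\lambda)$.

It remains to treat a complete graph. Define $\F'$ as before. If it is nonempty, $W=\bigcup\F'$ is a single block. By Lemma~\ref{lem:sim} and the same treatment of singletons, it suffices to achieve (\ref{eq:goal}) with each player owning or supervising $O(1)$ registers. We may assume $|W|\ge3$. Order $W$ cyclically, and write $v'$ for the successor of $v$.

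For each $v\in W$, create a free bit $\iota_v$ by a switch on $(v,v')$ with common neighbor $v''$. Let $v'$ evaluate $\iota_v\iota_{v'}$ through $v''$. Any Boolean function of $\iota=(\iota_v)_{v\in W}$ is a multilinear polynomial. It becomes visible to $h\in W$ when $\iota_h$, $\iota_{h'}$, and their product are taken from $h'$, and every other $\iota_u$ is taken from $u$. Hence $v$ can obtain any such function by one evaluation through $v'$.

Choose a surjection $\iota\mapsto K_\iota$ from $\{0,1\}^W$ onto $\F'$, and a member $a_\iota$ of each $K_\iota$. Let $v$ hold $[v\in K_\iota]$, and let $v'$ hold $[v=a_\iota]$. Give $v$ a register $z_v\in[0,1]$ with supervisor $v'$ and gain $[v=a_\iota]-1\le0$. For a given $\iota$, the register $z_{a_\iota}$ is free and the others are $0$. Finally, let $v$ evaluate
\[
[v\in K_\iota]\sum_{u\in W\setminus\{v,v'\}}z_u\quad\text{through }v',
\qquad
[v\in K_\iota]\,z_{v'}\quad\text{through }v''.
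\]
A change of $\iota$ changes exactly the views in $W$. A change of $z_{a_\iota}$ alone changes exactly the views in $K_\iota$. So (\ref{eq:goal}) holds, and each player takes part in $O(1)$ gadgets.
\end{proof}

\section{Incompleteness}\label{sec:lower}

Let $\A$ be a set of clusters that all have the same cardinality. For $\F\subseteq\A$ and $K\in\A$,
\begin{equation}\label{eq:anti}
K\in\F\quad\text{if and only if}\quad\F\nvDash(V\setminus K)\rhd K.
\end{equation}
So no game realizes two different subfamilies of $\A$. By Lemma~\ref{lem:reduce}, completeness requires that all $2^{|\A|}$ of them be realized.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:pure}]
Let $q=\pu(\Gamma)$. We may assume $q<\kappa(V)<2^n$. By the pigeonhole principle, we can choose $\A$ so that $|\A|\ge\kappa(V)/n^2$ and all its members contain the same vertex $a$. Every subfamily of $\A$ satisfies $a\rhd V$. A game realizing it therefore has at most one equilibrium for each strategy of $a$. With strategies named by numbers from $1$ to $q$, there are at most $(q^{n-1}+1)^q\le2^{n^2q}$ such sets of equilibria. Hence $|\A|\le n^2q$.
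\end{proof}

In the mixed semantics there are infinitely many possible sets of equilibria, and we count regions in the space of pay-offs instead. We use Milnor's theorem~\cite{milnor}: a subset of $\mathbb R^a$ defined by polynomial equations of degree at most $e$ has at most $e(2e-1)^{a-1}$ connected components. The next lemma is an instance of the critical point method~\cite{bpr}. We include a proof because our exponent depends on the bound being linear in each of $\ell$ and $k$.

\begin{lemma}\label{lem:count}
Let $F_1,\dots,F_J$ be nonnegative polynomials in $(\theta,x)\in\mathbb R^\ell\times\mathbb R^k$ of total degree less than $2d$, where $J,\ell,k,d$ are positive integers. Suppose that $F_j(\theta,x)\to\infty$ as $|x|\to\infty$, for all $j$ and $\theta$. Then the number of distinct sets
\[
Z(\theta)=\{j\mid F_j(\theta,x)=0\text{ for some }x\in\mathbb R^k\}
\]
is at most $2^{O(\ell(\log J+k\log 2d))}$.
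\end{lemma}
\begin{proof}
Let $\Theta$ be a finite set containing one parameter $\theta$ for each set $Z(\theta)$. The minima $\min_xF_j(\theta,x)$ for $\theta\in\Theta$ are attained. Choose $\gamma>0$ below all those that are positive. Put
\[
\widetilde F_j=F_j+\varepsilon\sum_{a=1}^kx_a^{2d},\qquad f_j(\theta)=\min_x\widetilde F_j(\theta,x).
\]
Fix $\varepsilon>0$ so small that $f_j(\theta)<\gamma/2$ whenever $\theta\in\Theta$ and $j\in Z(\theta)$. If $\theta\in\Theta$ and $j\notin Z(\theta)$, then $f_j(\theta)>\gamma$. Each $f_j$ is continuous on $\mathbb R^\ell$, since the minimizers satisfy $\varepsilon\sum_ax_a^{2d}\le F_j(\theta,0)$ and so are locally bounded.

At a critical point of $\widetilde F_j(\theta,\cdot)$,
\[
x_a^{2d-1}=-\frac1{2d\varepsilon}\,\frac{\partial F_j}{\partial x_a}\qquad(1\le a\le k).
\]
Use these equations as rewriting rules from left to right. Each replaces a monomial by monomials of smaller total degree in $(\theta,x)$. Let $\mathbf w(x)$ be the vector of the $(2d-1)^k$ monomials in $x$ with all exponents below $2d-1$. Rewriting the entries of $\widetilde F_j\mathbf w$ gives a square matrix $R_j(\theta)$, with polynomial entries of degree at most $2d(k+1)$, such that
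\[
R_j(\theta)\,\mathbf w(x)=\widetilde F_j(\theta,x)\,\mathbf w(x)
\]
at every critical point. One entry of $\mathbf w(x)$ is $1$. Hence $f_j(\theta)$ is an eigenvalue of $R_j(\theta)$ for every $\theta$.

Choose $\eta\in(\gamma/2,\gamma)$ that is not an eigenvalue of any $R_j(\theta)$ with $\theta\in\Theta$. The polynomial $\chi(\theta)=\prod_j\det(\eta\,\mathrm{Id}-R_j(\theta))$ does not vanish on $\Theta$ and has degree at most $D=J(k+1)(2d)^{k+1}$. On a connected component of $\{\chi\ne0\}$, each $f_j-\eta$ has constant sign. So the points of $\Theta$ lie in different components. The set $\{\chi\ne0\}$ is homeomorphic to $\{(\theta,y)\mid y\chi(\theta)=1\}$. By Milnor's theorem, $|\Theta|\le(D+1)(2D+1)^\ell$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:mixed}]
Let $q=\mi(\Gamma)$. Fix a nonempty $U\subseteq V$ and put $\delta=\delta(U)$. We must show that $\kappa(U)^{1/(\delta+2)}=O(nq)$. By Lemma~\ref{lem:small}, we may assume $\delta\ge2$.

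Choose a set $\A$ of at least $\kappa(U)/n$ clusters of equal cardinality contained in $U$. For each $\F\subseteq\A$, fix a game $G_\F$ of size at most $q$ that realizes it. After renaming strategies, at least $2^{|\A|}/q^n$ of these games have the same strategy sets $S_v$. We consider only those games.

Each $G_\F$ has a mixed equilibrium by Nash's theorem, and it satisfies $\varnothing\rhd V\setminus U$. So every $v\notin U$ uses one and the same mixed strategy $\sigma_v$ in all equilibria. Let the vector $\theta_\F$ list the following numbers:
\begin{itemize}
\item the probabilities $\sigma_v(i)$, for $v\notin U$ and $i\in S_v$;
\item for each $v\in V$, each $i\in S_v$, and each pure profile of $\Adj(v)\cap U$, the expected pay-off to $v$ from $i$ when his other neighbors follow $\sigma$.
\end{itemize}
Its length $\ell$ is the same for all these games, and $\ell\le2nq^{\delta+1}$.

Represent the probability of $i\in S_v$ by $y_{v,i}^2$. When the players outside $U$ follow $\sigma$, the expected pay-off to $v$ from $i$ is a fixed polynomial $P_{v,i}(\theta,y)$ of degree at most $2\delta+1$, evaluated at $\theta=\theta_\F$. Thus the equilibria of $G_\F$ are exactly the profiles $(y_{v,i}^2)$ given by real solutions $(y,z)$ of
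\begin{equation}\label{eq:nash}
\begin{aligned}
\textstyle\sum_iy_{v,i}^2&=1&&(v\in V),\\
y_{v,i}^2&=\sigma_v(i)&&(v\notin U,\ i\in S_v),\\
\textstyle\sum_jy_{v,j}^2P_{v,j}-P_{v,i}&=z_{v,i}^2&&(v\in V,\ i\in S_v).
\end{aligned}
\end{equation}

By (\ref{eq:anti}), a cluster $K\in\A$ belongs to $\F$ exactly when $G_\F$ has two distinct equilibria that agree outside $K$. Fix one such pair for each $\F$ and each $K\in\F$. Let $\xi>0$ be smaller than the squared distance within each of these finitely many pairs. For $K\in\A$, take two copies of (\ref{eq:nash}), in variables $(y,z)$ and $(\bar y,\bar z)$, together with
\[
y_{v,i}^2=\bar y_{v,i}^2\quad(v\notin K,\ i\in S_v),\qquad
\sum_{v,i}(y_{v,i}^2-\bar y_{v,i}^2)^2=\xi+w^2.
\]
Let $F_K(\theta,x)$, where $x=(y,z,\bar y,\bar z,w)$, be the sum over these equations of the squared difference between the two sides. Then $F_K(\theta_\F,\cdot)$ has a real zero if and only if $K\in\F$.

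There are at most $2^n$ polynomials $F_K$. Each has degree at most $4n+2$, and $x$ has at most $4nq+1$ coordinates. For fixed $\theta$, a bound on $F_K$ bounds first $y$ and $\bar y$, and then $z$, $\bar z$, and $w$. So Lemma~\ref{lem:count} applies, and it gives
\[
|\A|-n\log q\le O\big(nq^{\delta+1}\cdot nq\log n\big).
\]
Hence $\kappa(U)=O(n^4q^{\delta+2})$. Since $\delta+2\ge4$, we conclude that $\kappa(U)^{1/(\delta+2)}=O(nq)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:bits}]
Let $q=\mi_b(\Gamma)$. By Theorem~\ref{thm:mixed} and Proposition~\ref{prop:path}, $q\ge\mi(\Gamma)=\Omega(\rho^{n/4}/n)$. On a path, a pay-off function has at most $q^3$ entries. Up to renaming strategies, there are therefore at most $q^n2^{(b+2)nq^3}\le2^{4bnq^3}$ admissible games. Choosing $\A$ with $|\A|\ge\kappa(V)/n$, we get $\kappa(V)\le4bn^2q^3$. So $q=\Omega((\rho^n/b)^{1/3}/n)$ as well.
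\end{proof}

\section{Conclusion}

The completeness theorem of Harjes and Naumov remains true for games of size $\kappa(V)+3$ and fails below $\kappa(V)/n^4$. For mixed equilibria, the threshold is $\mu(\Gamma)$ up to polynomial factors. Below these thresholds, some unprovable formula holds in all games of the given size. We found such formulas by counting, and in the pure semantics they are necessarily long. Indeed, if a formula with $k$ atoms is false in a family, then it stays false when we keep only one witnessing cluster for each false atom. By Lemma~\ref{lem:pure}, it then has a countermodel of size at most $k+3$. We have not determined the exact polynomial factors, or the least constant that suffices for mixed equilibria on all complete graphs.

\end{document}
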